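# Exploring Before the Change: Non-Stationary Delayed Bandits with Reachable Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In non-stationary delayed bandits with intermediate observations, the signals produced by an action change over time, but the value of each signal does not. A learner could therefore study a signal before it matters, by playing actions known to be bad. We determine how much this is worth. Consider $K\ge4$ actions, $S\ge4$ signals, $L$ stationary segments and delay $D$. Suppose that in each round some unknown mixture of actions, with gap at most $c$, produces every signal with probability at least $\kappa\le 1/(4S)$. For horizons $T\ge\max\{KL,D/\kappa\}$, the minimax dynamic regret is, up to logarithmic factors,
$$\sqrt{KLT}+D+\min\big\{mD,\ (c/\kappa)^{1/3}(mD)^{2/3}\big\},\qquad m=\min\{S,L\}.$$
We also find the rate when the signals are unequally hard to reach. One algorithm attains all these rates without knowing $c$ or the probabilities. Exploring in advance is necessary: in a regime where the optimal regret is $T^{5/6}$, a learner that avoids clearly inferior actions has almost linear regret.

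## 1. Introduction

A recommender system sees a download at once, but learns only weeks later whether the book was read. Suppose that some kind of download is currently produced only by poor recommendations. Learning its long-term value does not help today. However, a change in fashion may make that value decisive, and a measurement started then will arrive too late.

In a stationary stochastic bandit, delay adds a one-off term to the regret (Joulani et al., 2013). In a changing one, this term can recur after every change. Building on Mann et al. (2019), Vernade et al. (2020) proposed non-stationary delayed (NSD) bandits with intermediate observations to address this. Each action immediately produces one of $S$ signals, and the delayed reward depends on the signal through a fixed law. Their algorithm has dynamic regret $\tilde O(T^{2/3}(LKS)^{1/3}+\sqrt{ST}+SD)$. The last term charges one full delay per signal. It remains in their problem-dependent bound, however easy the signals are to produce. They conjectured that $\tilde O(\sqrt{LKST}+D)$ is achievable.

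This model raises a question that, to our knowledge, has not been studied: *should the learner pay now to learn about signals that may matter only after a change, and how much?* Each feature of the model contributes to it. Changes make irrelevant signals relevant, the delay prevents learning them on demand, and the fixed reward law keeps early measurements valid.

We answer with matching upper and lower bounds. If signals can be hidden until they matter, the delay costs $mD$. If they can be reached beforehand, the cost beyond one initial delay grows only as the two-thirds power of $mD$. The main difficulty is that the actions which produce rare signals cheaply are unknown and keep changing. Our algorithm pays each action a fee for the rare signals it finds, and lets it spend the fees on being played again.

Section 2 gives the model and Section 3 the algorithm. Section 4 states and discusses the results, which are proved in the appendices. Sections 5 and 6 cover related work and open questions.

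## 2. Setting

**Notation.** We write $[N]=\{1,\dots,N\}$ and $\mathbf 1_s$ for the point mass at $s$. The symbols $C,C_1,C_2,\dots$ denote absolute constants, and $C$ may change between occurrences. A tilde hides logarithmic factors.

**Learning scenario.** There are $K\ge2$ actions and $S\ge2$ signals. In round $t\in[T]$:

- the learner picks $A_t\in[K]$;
- it immediately sees a signal $S_t\sim p_t(\cdot|A_t)$;
- a reward $R_t\in[0,1]$ is drawn afresh from a fixed law attached to $S_t$, with mean $\theta_{S_t}$. It can be used from round $t+D$ on, where $D\in[T]$.

The transitions $(p_t)$ are fixed in advance and consist of at most $L$ stationary segments. In the notation of Vernade et al. (2020), our $L$ is $\Gamma_T+1$ and our $D$ is their delay plus one. The learner knows $K,S,L,D,T$. We set $m=\min\{S,L\}$.

**Dynamic regret.** Let $\rho_t(a)=\sum_sp_t(s|a)\theta_s$ and $\Delta_t(a)=\max_{a'}\rho_t(a')-\rho_t(a)$. The regret is $\mathcal R(T)=\sum_{t\le T}\Delta_t(A_t)$.

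**Reachable signals.** Let $q\in[0,1]^S$ and $c\in[0,1]$. An environment is *$(q,c)$-reachable* if for every $t$ there is a distribution $u_t$ on $[K]$ with
$$\sum_au_t(a)\,p_t(s|a)\ge q_s\ \text{ for all }s,\qquad \sum_au_t(a)\,\Delta_t(a)\le c .$$
Every environment is $(0,0)$-reachable, and $c=1$ places no restriction on the gaps. The learner knows none of $q$, $c$ and $u_t$. In the analysis we label the signals so that $q_1\le\dots\le q_S$.

Our bounds are expressed through
$$\Pi(q,c)=\inf_{z\ge0}\Big\{cz+D\sum_{j=1}^m\frac1{\sqrt{1+zq_j}}\Big\}.$$
The first term is the cost of following $u_t$ for $z$ rounds. The second is the cost of acting for $D$ rounds on the resulting estimate of each of the $m$ rarest signals.

## 3. Algorithm

Fix $\delta\in(0,1)$ and let $\ell=4\ln(2KST/\delta)$. Let $N_t(s)$ count the occurrences of $s$ before round $t$, and let $N^D_t(s)$ count those up to round $t-D$.

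We use optimistic signal values that change only when a count doubles. If $N_t^D(s)=0$, set $U_t(s)=1$. Otherwise let $h$ be the largest power of two not exceeding $N_t^D(s)$. Then $U_t(s)$ is the mean of the first $h$ rewards of $s$ plus $\sqrt{\ell/h}$, truncated at $1$.

**Epochs and budgets.** Epoch $i=0,1,\dots$ has length $n=2^{i+1}D$, and the last epoch is cut off at $T$. Let $\tau$ be the first round of the epoch and $k=\min\{2^i,m\}$. The *watch list* $\mathcal W$ consists of $k$ signals with the smallest counts $N^D_\tau$. Define
$$X=D\sum_{s\in\mathcal W}\frac1{\sqrt{1+N^D_\tau(s)}},\qquad B=\ell^{3/2}\big(X+\sqrt{KLn}\big),\qquad b=\frac Bn .\tag{1}$$
The *exposure* $X$ measures what the delay could cost in this epoch, and $B$ is the exploration budget. Set $\epsilon=3\sqrt\ell\,X/(kD)$ if $k<S$, and $\epsilon=0$ if $k=S$. We add the subscript $i$ when comparing epochs.

**Tracking the actions.** Let $f_t(s)=U_t(s)$ for $s\in\mathcal W$, and $f_t(s)=U_\tau(s)$ otherwise. Each round yields an immediate observation $Z_t$ and a delayed observation $Y_t$:
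$$Z_t=f_t(S_t),\qquad Y_t=\begin{cases}Z_t&\text{if }S_t\in\mathcal W,\\ R_t&\text{otherwise.}\end{cases}$$

Fix a round $t$ and an action $a$. For $v\in[\tau,t]$, let $\bar Z$ be the average of $Z$ over the $h'$ plays of $a$ in $[v,t-1]$. Let $\bar Y$ be the average of $Y$ over its $h''$ plays in $[v,t-D]$. Put
$$\mathcal I_v=\big\{y\in[0,1]:\ |y-\bar Z|\le\epsilon+\sqrt{\ell/h'},\ \ |y-\bar Y|\le\sqrt{\ell/h''}\big\},$$
omitting any constraint whose count is zero. Take the smallest $v$ for which $\mathcal I_v\cap\dots\cap\mathcal I_t$ is nonempty, and let $\hat y_t(a)$ be the midpoint of this intersection. The estimated gap and the *price* of $a$ are
$$\hat\Delta_t(a)=\max_{a'}\hat y_t(a')-\hat y_t(a),\qquad d_t(a)=b+\hat\Delta_t(a).$$

**Algorithm 1 (NSD-Scout).** At the start of each epoch, compute (1) and give every action a balance of zero. In each round $t$:

1. If some action $a$ has balance at least $d_t(a)$, make one such action the *leader* and deduct its price from its balance. The round is then called *sponsored*. Otherwise the leader is an action with $\hat\Delta_t(a)=0$.
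2. Give each other action probability $\pi_t(a)=b/(2Kd_t(a))$, and give the leader the remainder. Draw $A_t\sim\pi_t$ and observe $S_t$.
3. Let $r_t=|\{s:N_t(s)\le N_t(S_t)\}|$. Add to the balance of $A_t$ the *fee*
$$\frac{B}{8\ell^2\,(1+N_t(S_t))\,r_t}.$$

The leader has probability at least $1/2$, so $\pi_t(a)\ge b/(2Kd_t(a))$ for every action. The algorithm runs in polynomial time.

## 4. Analysis

### 4.1 Warm-up: regret in terms of exposure

The first result needs no assumption on reachability.

**Theorem 1.** *With probability at least $1-\delta$, NSD-Scout satisfies*
$$\mathcal R(T)\le C\ell^{3/2}\Big(\sqrt{KLT}+\sum_iX_i\Big).$$

The proof is in Appendix A. There are at most $\ell$ epochs and $X_i\le mD$, so the regret is always $\tilde O(\sqrt{KLT}+mD)$. To improve on this we must show that spending the budget reduces the exposure.

### 4.2 Main results

**Theorem 2.** *With probability at least $1-\delta$, simultaneously for all $(q,c)$ for which the environment is $(q,c)$-reachable, NSD-Scout satisfies*
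$$\mathcal R(T)\le C\ell^{3/2}\sqrt{KLT}+C\ell^{9/2}\min\Big\{mD,\ D+\Pi(q,c)+\sqrt{KLD/q_1}\Big\}.$$

The proof is in Appendix B. The fees of an epoch never exceed $B/8$, so most rounds are unsponsored. If many signals were undersampled compared with what $u_t$ can deliver, some action would earn fees faster than it could spend them, and most rounds would be sponsored. The term $\sqrt{KLD/q_1}$ pays for finding that action again after each change. It is at most $\sqrt{KLT}$ once $T\ge D/q_1$.

**Lower bounds.** For $z\ge0$ define
$$\Psi(z)=D\sum_{j=1}^m\big(1+q_j\min\{z,(j-1)D\}\big)^{-1/2}.$$
The term $j=1$ gives $\Psi(z)\ge D$. The next three results assume
$$K,S\ge4,\qquad \textstyle\sum_sq_s\le1/4,\qquad T\ge\max\{KL,mD\}.\tag{2}$$
The first shows that a learner must play actions that it knows to be inferior.

**Proposition 1.** *For every $z\ge0$ there is a finite family of $(q,c)$-reachable environments with the following properties.*

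1. *All members have the same transitions $(p_t)$.*
2. *Actions $2$ and $3$ have gap at least $c/32$ in every round of every member.*
3. *If a learner plays these two actions at most $z$ times in expectation in every member, then $\mathbb E\mathcal R(T)\ge\Psi(z)/192$ in some member.*

**Theorem 3.** *For every learner there is a $(q,c)$-reachable environment in which*
$$\mathbb E\mathcal R(T)\ge\tfrac1C\big(\sqrt{KLT}+\Pi(q,c)+\Psi(T)\big).$$

**Corollary 1.** *If also $T\ge D/q_1$, the minimax expected regret over $(q,c)$-reachable environments is*
$$\tilde\Theta\big(\sqrt{KLT}+D+\Pi(q,c)\big).$$
*When all $q_s$ equal $\kappa$, we have $\Pi(q,c)=\Theta\big(\min\{mD,(c/\kappa)^{1/3}(mD)^{2/3}\}\big)$.*

These results are proved in Appendix C.

### 4.3 Discussion

Intermediate observations matter most when segments are about as long as the delay. For example, take $K=4$, $S=L=D$, $T=4D^2$ and $\kappa=1/(4S)$. The bounds of Vernade et al. (2020) are linear in $T$ here. The minimax rates are as follows.

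| Assumption on the signals | Minimax regret |
|---|---|
| None ($q=0$) | $\tilde\Theta(T)$ |
| Reachable at rate $\kappa$, at any cost ($c=1$) | $\tilde\Theta(T^{5/6})$ |
| Reachable at rate $\kappa$ and cost $c$ | $\tilde\Theta(T^{3/4}+c^{1/3}T^{5/6})$ |

NSD-Scout attains every row with the same tuning.

In the second row, suppose a learner spends only $\tilde O(L+D)$ rounds on actions with gap at least $1/32$. This allows for the initial wait and for a logarithmic number of checks per segment. Proposition 1 shows that its worst-case regret is $\tilde\Omega(T)$. Knowing the change points, or even all future transitions, does not help, since the hard environments share them.

The results also give a condition under which the conjecture of Vernade et al. (2020) is true. If $T\ge D/q_1$, then
$$\Pi(q,c)\le2\big(m\sqrt{D/q_1}\big)^{2/3}D^{1/3}\le2\big(\sqrt{LST}+D\big),$$
so Theorem 2 implies the conjectured bound. Some condition is needed. For $q=0$, $K=4$, $L=S$, $D=S^3$ and $T=S^4$, the conjectured bound is $\tilde O(S^3)$, whereas Theorem 3 gives $\Omega(S^4)$.

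For $T<D/q_1$ our characterization is partial. When all $q_s$ equal $\kappa$, we have $\Psi(T)\ge\min\{mD,\sqrt{mD/\kappa}\}/\sqrt2$. Theorems 2 and 3 therefore still match if $K=O(1)$ and $L=O(S)$. In general we do not know whether the term $\sqrt{KLD/q_1}$ is sharp at these shorter horizons.

## 5. Other Related Work

Esposito et al. (2023) study delayed bandits with intermediate observations against the best fixed action. We borrow their idea of giving a bandit algorithm optimistic signal values in place of missing rewards. Baghi (2026) also competes with a fixed action, with known fixed transitions and changing signal values. Neither paper bounds the dynamic regret or considers exploring in advance.

The closest precedent for our trade-off is due to Xu et al. (2024). Their learner collects data in one task and then deploys a frozen policy for $T'$ rounds in a different task. They prove a $T'^{2/3}$ lower bound, and match it by uniform exploration up to polynomial factors in the numbers of contexts and actions. The same exponent is familiar from costly information in partial monitoring (Cesa-Bianchi et al., 2006). Proposition 1 uses this mechanism, with the delay acting as a temporary freeze after each change. Our upper bound has to handle unannounced changes and find the cheap informative actions. Uniform exploration guarantees only rate $q/K$ at cost $1$, which would lose a factor $(K/c)^{1/3}$ in the two-thirds term. Song et al. (2026) direct exploration toward future optimal actions in a Bayesian model.

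Collecting rare outcomes has been studied in stationary environments by Bubeck et al. (2013) and Al-Marjani et al. (2023). Several components of our algorithm are standard: inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020), window selection by intersecting confidence intervals (Lepski, 1990; Goldenshluger and Nemirovski, 1997), and updating when counts double (Jaksch et al., 2010). We have not seen the fee mechanism or the budget rule (1) elsewhere.

## 6. Conclusions

When signal values outlast changes in the environment, it pays to learn them before they are needed. The quantity $\Pi(q,c)$ gives the optimal balance between this early spending and the later cost of waiting. A learner attains it by setting its exploration budget according to its current exposure.

This study is theoretical, and we have not optimized constants or logarithmic factors. Like the tuned algorithm of Vernade et al. (2020), NSD-Scout needs a bound on the number of changes. Removing this requirement, perhaps with the methods of Auer et al. (2019), is open. So is the exact rate for $T<D/q_1$.

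## Appendix A. Proof of Theorem 1

The epochs before one of nominal length $n$ have total length $n-2D<T$. Hence $n\le3T$, there are at most $\ell$ epochs, and $\sum_i\sqrt{n_i}\le C\sqrt T$.

**Step 1: The good event.** Let $\mathcal F_t$ be generated by the actions, signals and rewards of rounds $1,\dots,t$, including rewards not yet revealed. Given $\mathcal F_{t-1}$ and $A_t=a$, the means of $Y_t$ and $Z_t$ are respectively
$$y_t(a)=\rho_t(a)+\sum_{s\in\mathcal W}p_t(s|a)(U_t(s)-\theta_s),\qquad y'_t(a)=\sum_sp_t(s|a)f_t(s).$$
Define $\xi_t=\mathbb 1\{S_t\in\mathcal W\}(U_t(S_t)-\theta_{S_t})$ and $J^h_t=\{s:N_t(s)<h\}$. The good event is that the following hold for all signals $s$, actions $a$, intervals $I\subseteq[T]$ and $h\in[T]$.

- **(E1)** The mean of the first $h$ rewards of $s$, if there are that many, is within $\sqrt{\ell/h}$ of $\theta_s$.
- **(E2)** If $a$ is played $h$ times in $I$, the sums of $Y_t-y_t(a)$ and of $Z_t-y'_t(a)$ over these plays are at most $\sqrt{\ell h}$ in absolute value.
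- **(E3)** $|\{t\in I:A_t=a,\ S_t\in J_t^h\}|\ge\frac12\sum_{t\in I}\pi_t(a)\,p_t(J^h_t|a)-\ell$.
- **(E4)** The sums over $I$ of $\xi_t$ and of $\Delta_t(A_t)$ are each within $2\sqrt{\ell|I|}$ of the sum of their conditional means given $\mathcal F_{t-1}$.

Since $J_t^T=[S]$, (E3) also bounds the number of plays of $a$ from below.

By the Azuma–Hoeffding inequality and union bounds, (E1), (E2) and (E4) fail with total probability at most $(2ST+4KT^2+4T^2)e^{-2\ell}$. For (E2), the union is over $a$, $h$ and the first round of $I$. For (E3), an indicator $\chi$ with conditional mean $\mu$ has $\mathbb E[e^{\mu/2-\chi}\mid\mathcal F_{t-1}]\le1$. Markov's inequality and a union bound give failure probability at most $KT^3e^{-\ell}$. The total is below $\delta$.

For the rest of Appendices A and B we work on the good event. By (E1),
$$0\le U_t(s)-\theta_s\le3\sqrt{\ell/(1+N_t^D(s))}.\tag{3}$$
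Every $s\notin\mathcal W$ has $(1+N^D_\tau(s))^{-1/2}\le X/(kD)$. Therefore
$$\rho_t(a)\le y_t(a)\le y'_t(a)\le y_t(a)+\epsilon.\tag{4}$$

We now fix an epoch. Sums over $t$ range over that epoch unless stated otherwise.

**Step 2: The total of the fees.**

**Lemma 1.** *The fees of the epoch sum to at most $B/8$. At most $n/8$ of its rounds are sponsored.*

*Proof.* Suppose $t<t'$ and $N_t(S_t)=N_{t'}(S_{t'})=h$. The set of signals with count at most $h$ only shrinks, and it loses $S_t$ after round $t$. Hence $r_{t'}<r_t$. The pairs $(1+N_t(S_t),r_t)\in[T]\times[S]$ are therefore distinct, which gives
$$\sum_t\frac1{(1+N_t(S_t))\,r_t}\le(1+\ln T)(1+\ln S)\le\ell^2 .$$
Balances are nonnegative and each sponsored round uses up at least $b=B/n$. This gives the second claim. ∎

**Step 3: Accuracy of the estimated gaps.** A *piece* is a maximal interval of the epoch on which $p_t$ and $f_t$ are constant. Each of the $k\le L$ watched signals changes value at most $1+\log_2T$ times, so there are at most $L\ell$ pieces. The means $y_t$ and the gaps $G_t(a)=\max_{a'}y_t(a')-y_t(a)$ are constant on each piece.

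Let $t$ lie in a piece that starts at $v_0$. By (E2) and (4), $y_t(a)\in\mathcal I_v$ for every $v\in[v_0,t]$. The selected window therefore starts at or before $v_0$, and $\hat y_t(a)\in\mathcal I_{v_0}$. Thus
$$|\hat y_t(a)-y_t(a)|\le2\min\big\{\epsilon+\sqrt{\ell/h'},\ \sqrt{\ell/h''}\big\},\tag{5}$$
where $h'$ and $h''$ count the plays of $a$ in $[v_0,t-1]$ and $[v_0,t-D]$.

**Lemma 2.** *There are numbers $e_t\ge0$, non-increasing on each piece, such that $\sum_te_t\le850B$ and, for all $t$ and $a$,*
$$\tfrac12G_t(a)-2e_t\le\hat\Delta_t(a)\le\tfrac32G_t(a)+2e_t.\tag{6}$$

*Proof.* Divide each piece into consecutive stages with levels $e=1,\frac12,\frac14,\dots$. A stage with $e\ge b$ consists of $H_e=\lceil800K\ell/(be)\rceil$ sampling rounds, followed by $D$ waiting rounds if $e<8\epsilon$. The first stage with $e<b$ lasts until the piece ends. Any stage is cut off at the end of the piece. Let $e_t$ be the level of the stage containing $t$.

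We claim that from the start of stage $e$ to the end of the piece,
$$|\hat y_t(a)-y_t(a)|\le\tfrac12G_t(a)+e\quad\text{for all }a.\tag{7}$$
Inequality (7) gives $|\max_a\hat y_t(a)-\max_ay_t(a)|\le e$, and hence (6) with $e$ in place of $e_t$.

The claim is trivial for $e=1$. Suppose it holds for a completed stage with $e\ge b$, and write $G=G_t(a)$. During this stage $d_t(a)\le b+\frac32G+2e\le3(G+e)$, so $\pi_t(a)\ge b/(6K(G+e))$. By (E3) and $e(G+e)\le2$, the number $h$ of plays of $a$ in the sampling rounds satisfies
$$h\ge\frac{66\,\ell}{e(G+e)}-\ell\ge\frac{64\,\ell}{(G+e)^2}.$$
So $2\sqrt{\ell/h}\le(G+e)/4$. Consider any later stage of the piece.

- If $e\ge8\epsilon$, the first bound in (5) gives an error of at most $G/4+e/2$.
- If $e<8\epsilon$, the waiting rounds ensure $h''\ge h$, and the second bound gives an error of at most $(G+e)/4$.

This proves (7) for level $e/2$.

It remains to sum the levels. Stages with $e<b$ contribute at most $bn=B$. Since $b\ge(3T)^{-1/2}$, each piece has at most $\ell$ other stages, and each of them has $eH_e\le801K\ell/b$. The sampling rounds therefore contribute at most
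$$801\,\ell^3KL/b=801\,\ell^3KLn/B\le801B.$$
Waiting rounds occur only if $k<S$, in which case $k=\min\{L,2^i\}$. They contribute at most $16\epsilon D$ per piece and at most $8\epsilon$ per round. Their total is at most
$$\min\{16\epsilon DL\ell,\ 8\epsilon n\}\le16\ell\epsilon Dk=48\,\ell^{3/2}X\le48B.\qquad∎$$

**Step 4: Regret in an epoch.** Let $o_t=\max_ay_t(a)-\max_a\rho_t(a)$. It is nonnegative by (4) and constant on each piece. By definition,
$$o_t+\Delta_t(a)=G_t(a)+y_t(a)-\rho_t(a).\tag{8}$$

**Lemma 3.** $\sum_t\big(o_t+\langle\pi_t,\Delta_t\rangle\big)\le CB$.

*Proof.* Actions other than the leader contribute at most $b/2$ to $\langle\pi_t,\hat\Delta_t\rangle$. The leader's estimated gap is zero in an unsponsored round, and is at most the price paid in a sponsored one. Lemma 1 gives $\sum_t\langle\pi_t,\hat\Delta_t\rangle\le B$. Lemma 2 then gives $\sum_t\langle\pi_t,G_t\rangle\le CB$.

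Next, $\langle\pi_t,y_t-\rho_t\rangle=\mathbb E[\xi_t|\mathcal F_{t-1}]$. At the $x$-th occurrence of $s$ in the epoch, $N_t^D(s)\ge\max\{N^D_\tau(s),x-D\}$. Use the first bound for $x\le D$ and the second for $x>D$. If $s$ occurs $n_s$ times, (3) yields
$$\sum_t\xi_t\le3\sqrt\ell\,\Big(X+\sum_{s\in\mathcal W}2\sqrt{n_s}\Big)\le3\sqrt\ell\,\big(X+2\sqrt{kn}\big)\le CB.$$
By (E4), $\sum_t\langle\pi_t,y_t-\rho_t\rangle\le CB$. Averaging (8) under $\pi_t$ and summing completes the proof. ∎

By (E4) and Lemma 3, $\mathcal R(T)\le2\sqrt{\ell T}+C\sum_iB_i$. Substituting (1) proves Theorem 1. ∎

## Appendix B. Proof of Theorem 2

The good event does not depend on $(q,c)$. Fix any pair for which the environment is reachable. Since $X_i\le mD$, we may assume $q_1>0$. Put
$$\Lambda=\sqrt{KLD/q_1},\qquad X^*=D+\Pi(q,c)+\Lambda .$$
By Theorem 1, it suffices to prove that $X_i\le C\ell^2X^*$ for every $i$.

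**Step 1: What one epoch collects.** Consider an epoch that is followed by another, which starts at $\tau'=\tau+n$. Let $h_1\le\dots\le h_S$ be the numbers $1+N^D_{\tau'}(s)$ in increasing order. Set $z=B/(b+c)$.

**Lemma 4.** *For every $j\in[S]$,*
$$z\,q_{\lceil j/2\rceil}\le C\ell^2\max\{h_j,\ KL/j\}.$$

*Proof.* Write $h=h_j$ and $J_t=J^h_t$. These sets shrink over time. In the first half of the epoch we have $N_t\le N^D_{\tau'}$, because $n/2\ge D$. Hence $|J_t|\ge j$ there.

*Choosing an interval.* Let $g_t=e_t+o_t$. It is non-increasing on each piece, and $\sum_tg_t\le C_1B$ by Lemmas 2 and 3. Call a round *calm* if $g_t\le8C_1b$. At most $n/8$ rounds are not calm. By (4) and (8), $G_t(a)\le o_t+\Delta_t(a)$. So (6) gives
$$d_t(a)\le C_2\,(b+\Delta_t(a))\quad\text{in every calm round.}\tag{9}$$

By Lemma 1, at least $n/4$ rounds of the first half are both calm and unsponsored. Cut the first half at the boundaries of pieces and wherever $\lfloor\log_2|J_t|\rfloor$ changes. This gives at most $2L\ell$ intervals, so one of them contains at least $n/(8L\ell)$ calm unsponsored rounds. Let $t_0$ and $t_1$ be the first and last such rounds in it, and put $J=J_{t_1}$.

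Throughout $[t_0,t_1]$, the transitions $p$ and gaps $\Delta$ are constant, $J\subseteq J_t$, and $|J_t|\le2|J|$. All these rounds are calm, since $g_t$ is non-increasing there.

*Choosing an action.* The mixture $u=u_{t_1}$ satisfies $\sum_au(a)p(J|a)\ge q(J):=\sum_{s\in J}q_s$ and $\sum_au(a)(b+\Delta(a))\le b+c$. So there is an action $a$ for which $w=p(J|a)$ and $\lambda=b+\Delta(a)$ satisfy
$$\frac{Bw}{\lambda}\ge\frac{B\,q(J)}{b+c}=z\,q(J).\tag{10}$$
Let $M=\sum_{t=t_0}^{t_1}\pi_t(a)$. By (9),
$$M\ge\frac n{8L\ell}\cdot\frac b{2KC_2\lambda}=\frac B{16C_2KL\ell\lambda}.$$

*Case 1: $Mw\le6\ell$.* The last display gives $Bw/\lambda\le96C_2\ell^2KL$.

*Case 2: $Mw>6\ell$.* By (E3), the number of rounds in $[t_0,t_1-1]$ with $A_t=a$ and $S_t\in J_t$ is at least $\frac12(M-1)w-\ell\ge Mw/4$. In each of them $1+N_t(S_t)\le h$ and $r_t\le|J_t|\le2|J|$. So $a$ earns a fee of at least $B/(16\ell^2h|J|)$ in each.

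The action $a$ is the leader in at most $2M$ rounds of the interval, since a leader has probability at least $1/2$. By (9) it pays at most $C_2\lambda$ each time. Round $t_1$ is unsponsored, so its balance at the start of that round is below $C_2\lambda$. Its balance at $t_0$ was nonnegative and $M\ge1$. Comparing earnings with payments therefore gives
$$\frac{Mw}4\cdot\frac B{16\ell^2h|J|}\le(2M+1)C_2\lambda\le3MC_2\lambda .$$
That is, $Bw/\lambda\le192C_2\ell^2h|J|$.

In both cases, (10) yields $z\,q(J)\le C\ell^2\max\{KL,h|J|\}$. Since $|J|\ge j$, at least half of the elements of $J$ have index at least $\lceil j/2\rceil$. Hence $q(J)\ge|J|\,q_{\lceil j/2\rceil}/2$. Dividing by $|J|$ proves the lemma. ∎

**Step 2: The next exposure.** Let this epoch have index $i$, and write $k'=k_{i+1}$. Then $X_{i+1}=D\sum_{j\le k'}h_j^{-1/2}$. We split the sum using Lemma 4.

- An index with $h_j<KL/j$ satisfies $j\le C\ell^2KL/(zq_1)$. These indices contribute at most $C\ell^2\Lambda^2/z$ in total.
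- Every other index satisfies $1+zq_{\lceil j/2\rceil}\le C\ell^2h_j$, because $h_j\ge1$.

Each value of $\lceil j/2\rceil$ occurs at most twice, so
$$X_{i+1}\le C\ell^2\,\frac{\Lambda^2}z+C\ell\,V,\qquad\text{where } V=D\sum_{j\le k'}(1+zq_j)^{-1/2}.\tag{11}$$

**Step 3: The budget corrects itself.** We have $X_0=D\le X^*$. Counts never decrease and $k_{i+1}\le2k_i$, so $X_{i+1}\le2X_i$. In particular, $X_i<X^*$ implies $X_{i+1}\le2X^*$.

Suppose instead that $X_i\ge X^*$. Both $B$ and $n$ are at least $X_i$, and $c\le1$. Therefore
$$\frac1z=\frac1n+\frac cB\le\frac2{X^*},$$
which gives $\Lambda^2/z\le2X^*$. To bound $V$, consider two cases.

- If $c/B\le1/n$, then $z\ge n/2$. Since $k'D\le n$ and $k'\le L$,
$$V\le k'D\sqrt{2/(nq_1)}\le\sqrt{2k'D/q_1}\le\sqrt2\,\Lambda .$$
- If $c/B>1/n$, then $c>0$ and $z\ge B/(2c)$. Let $z^*$ attain the infimum defining $\Pi(q,c)$. Since $cz^*\le\Pi(q,c)\le B$, we have $z\ge z^*/2$. Hence $V\le\sqrt2\,\Pi(q,c)$.

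By (11), $X_{i+1}\le C\ell^2X^*$. This bound thus holds whatever the value of $X_i$, which proves Theorem 2. ∎

## Appendix C. Proofs of the Lower Bounds

Write $Q=\sum_sq_s\le1/4$.

### C.1 Proof of Proposition 1

**Step 1: The environments.** Let $m'=\min\{L,S-2\}$, so that $m'\ge m/2$. Define the probability vector $\nu=2q+(1-2Q)\mathbf 1_{S-1}$, which has $\nu_{S-1}\ge1/2$.

For $j\in[m']$, block $j$ consists of rounds $(j-1)D+1,\dots,jD$. Its transitions are given in the table below, and those of block $m'$ remain in force until $T$.

Rewards are Bernoulli. For $\sigma\in\{-1,1\}^{m'}$ and $j\le m'$, set
$$\theta_j=\tfrac12+\sigma_j\gamma_j,\qquad\gamma_j=\tfrac1{12}\big(1+q_j\min\{z,(j-1)D\}\big)^{-1/2}.$$
All other signals have mean $1/2$, except that
$$\theta_{S-1}=\frac12-\frac{c/16+2\sum_{j\le m'}q_j\sigma_j\gamma_j}{\nu_{S-1}}.$$
Then $\nu^\top\theta=1/2-c/16$. Also $|\theta_{S-1}-1/2|\le2(1/16+1/24)<1/4$, so all means lie in $[1/4,3/4]$.

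| Action | Signal law in block $j$ | Mean reward |
|---|---|---|
| $1$ | $\frac12\mathbf 1_j+\frac12\mathbf 1_S$ | $\frac12+\frac12\sigma_j\gamma_j$ |
| $2$ | $\frac12\mathbf 1_j+\frac12\nu$ | $\frac12+\frac12\sigma_j\gamma_j-\frac c{32}$ |
| $3$ | $\frac12\mathbf 1_S+\frac12\nu$ | $\frac12-\frac c{32}$ |
| $4,\dots,K$ | $\mathbf 1_S$ | $\frac12$ |

The transitions do not depend on $\sigma$. Actions 2 and 3 have gap at least $c/32$, and one of them has gap exactly $c/32$. Each produces every signal $s$ with probability at least $q_s$. So all these environments are $(q,c)$-reachable.

**Step 2: Information about $\sigma_j$.** Suppose the learner plays actions 2 and 3 at most $z$ times in expectation under every $\sigma$. Let $\sigma$ and $\sigma'$ differ only in coordinate $j$. This changes $\theta_j$ by $2\gamma_j$, changes $\theta_{S-1}$ by at most $8q_j\gamma_j$, and leaves the other means unchanged.

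Decisions up to round $jD$ can use only rewards from the first $(j-1)D$ rounds. In those rounds only actions 2 and 3 produce signals $j$ and $S-1$. They do so with probabilities $q_j$ and at most $1/2$, respectively. Bernoulli laws with means $x,x'\in[1/4,3/4]$ have KL divergence at most $\frac{16}3(x-x')^2$.

By the chain rule, the KL divergence between the two laws of the learner's history, up to its action in round $jD$, is at most
$$\min\{z,(j-1)D\}\cdot\tfrac{16}3\big(4q_j+32q_j^2\big)\gamma_j^2\le64\,q_j\gamma_j^2\min\{z,(j-1)D\}\le\tfrac12 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

**Step 3: Regret.** Call a round of block $j$ a *mistake* if $A_t\le2$ and $\sigma_j=-1$, or if $A_t\ge3$ and $\sigma_j=1$. A mistake costs at least $\gamma_j/2$. By Step 2, in each round of the block the mistake probabilities under $\sigma$ and $\sigma'$ sum to at least $1/2$. Averaging over uniform $\sigma$ gives
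$$\mathbb E\mathcal R(T)\ge\frac D8\sum_{j\le m'}\gamma_j\ge\frac{\Psi(z)}{192}.$$
The last step uses $m'\ge m/2$ and the fact that the terms of $\Psi(z)$ are non-increasing in $j$. ∎

### C.2 Proof of Theorem 3

**The delay terms.** For every $z\ge0$ we have $cz+\Psi(z)\ge\Pi(q,c)$. Since $T\ge mD$, we also have $\Psi(z)\ge\Psi(T)$.

If $c=0$, apply Proposition 1 with $z=T$, for which its hypothesis holds automatically. If $c>0$, choose $z$ with $cz=\Psi(z)$, which exists by continuity. Either the hypothesis of Proposition 1 holds, or in some environment of the family actions 2 and 3 alone cost at least $cz/32$ in expectation. In every case some environment has
$$\mathbb E\mathcal R(T)\ge\frac{cz+\Psi(z)}{384}\ge\frac{\max\{\Pi(q,c),\Psi(T)\}}{384}.$$

**The tracking term.** We use the standard bandit lower bound (Auer et al., 2002, proof of Theorem 5.1). For $n\ge K$, there is a distribution over $K$-armed Bernoulli bandits under which every policy has an expected sum of gaps of at least $\sqrt{Kn}/20$ in $n$ rounds.

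Take $L$ segments of length at least $n=\lfloor T/L\rfloor$. Draw the means $\mu_t$ from this distribution independently for each segment. Let signal 2 have reward $1$ and all other signals reward $0$, and set
$$p_t(\cdot|a)=q+(1-Q)\big(\mu_t(a)\mathbf 1_2+(1-\mu_t(a))\mathbf 1_1\big).$$
The best action produces each signal $s$ with probability at least $q_s$, so the environment is $(q,c)$-reachable. Its observations can be simulated from those of the Bernoulli bandit, and its gaps are $1-Q\ge3/4$ times the Bernoulli gaps. Hence the expected regret is at least $\frac3{80}L\sqrt{Kn}\ge\sqrt{KLT}/C$ for some draw of the means.

The largest of the three lower bounds is at least a third of their sum. ∎

### C.3 Proof of Corollary 1

For the upper bound, apply Theorem 2 with $\delta=1/T$ and use $\sqrt{KLD/q_1}\le\sqrt{KLT}$. For the lower bound, apply Theorem 3 and use $\Psi(T)\ge D$.

Now let all $q_s$ equal $\kappa>0$, and write $P=(c/\kappa)^{1/3}(mD)^{2/3}$. If $c=0$, then $\Pi(q,c)=P=0$. If $c>0$, the functions $cz$ and $mD/\sqrt{\kappa z}$ cross at the value $P$. Evaluating the objective there and at $z=0$ gives $\Pi(q,c)\le\min\{mD,2P\}$.

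Conversely, the objective is at least $mD/\sqrt2$ when $\kappa z\le1$. When $\kappa z>1$, it is at least $cz+mD/\sqrt{2\kappa z}\ge P/\sqrt2$. Hence $\Pi(q,c)\ge\min\{mD,P\}/\sqrt2$. ∎
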